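# Approximation Schemes for Stochastic Steiner Tree Problems in Planar Graphs and Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rooted two-stage stochastic Steiner tree problem (SSTP), in which the first-stage edges must be connected to the root. The scenarios are listed explicitly. We assume uniform inflation: each scenario multiplies all edge costs by a factor of its own. For this problem we give a randomized polynomial-time approximation scheme in planar graphs and in graphs of any fixed treewidth. The numbers of scenarios and terminals and the inflation factors are unrestricted. The result extends to any fixed number of stages and to the prize-collecting variant with penalties. We also show that the problem is NP-hard in series-parallel graphs, and that without uniform inflation it has no constant-factor approximation there unless P = NP.

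## 1 Introduction

The Steiner tree problem (STP) asks for a cheapest subgraph that connects a given set of terminals. In general graphs it has no polynomial-time approximation scheme (PTAS) unless P = NP [4]. Three restrictions are known to help. STP is fixed-parameter tractable by the number of terminals [10] and by the treewidth [8], and it has a PTAS in planar graphs [7].

In the two-stage stochastic Steiner tree problem (SSTP), a tree containing a root is bought while only a distribution of scenarios is known. A scenario is then drawn, and the tree is extended to its terminals at new prices. Kurz, Mutzel and Zey [17] carried the first of the three results over to SSTP. Their parameter is the number of terminals summed over all scenarios, and they asked whether treewidth can be used instead. Bökler [6] gave an algorithm for partial 2-trees whose parameter is the number of scenarios. Both results therefore need few scenarios.

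With many scenarios, constant-factor approximations are known under uniform inflation [13]. For $k$ stages, $\mathcal O(k)$-approximations are known [14,15]. We know of no published PTAS for SSTP in planar graphs or in graphs of bounded treewidth.

We give a randomized PTAS for both classes (Theorem 1). It applies to explicitly listed scenarios with uniform inflation, and to any fixed number of stages. The degree of the polynomial depends on the accuracy, the number of stages and the treewidth bound, but not on the scenarios. Theorem 3 shows that an exact algorithm is impossible already for treewidth two, unless P = NP. A similar picture is known for the Steiner forest problem [3].

The usual route to a planar PTAS reduces the treewidth and then solves the problem exactly. The reduction may use a spanner [7], or the recent embedding into logarithmic treewidth by Le [18]. Here the exact step is unavailable, because every scenario crosses a separator in its own way.

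Our dynamic program therefore stores nothing about individual scenarios. We show that a near-optimal solution splits into cells, each of which uses only a constant number of first-stage paths. The later stages can be solved separately in each cell. The main difficulty is that there are logarithmically many distance scales, so the errors made at different scales must form a geometric series.

Several ingredients come from earlier work. Portals and bottom-up patching are due to Arora [1]. Treating dense regions separately and choosing among several random radii follow Bartal, Gottlieb and Krauthgamer [2]. Rerouting the demands that a random decomposition cuts badly is in the spirit of [9]. We use the sparse partitions of [12,16] and the planar tree decompositions of [11].

## 2 Definitions

Graphs $G=(V,E,c)$ are undirected and connected. Edge costs are positive, since edges of cost zero can be contracted. We write $d$ for the distance and $B(v,\rho)$ for a closed ball. Diameters of vertex sets are measured in $G$.

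An instance of *SSTP* consists of $G$, a root $r$, and a list of scenarios $u$. Each has a terminal set $T_u$, a probability $p_u$ and edge costs $c_u$. A solution buys edges $F_0$ that form a connected subgraph containing $r$, possibly $r$ alone. In scenario $u$ it adds edges $F_u$ such that $F_0\cup F_u$ is connected and contains $T_u$. The cost is $c(F_0)+\sum_u p_uc_u(F_u)$. Inflation is *uniform* if $c_u=\sigma_u c$ for numbers $\sigma_u\ge0$.

An instance of *$k$-stage SSTP with uniform inflation* has an explicit scenario tree with at most $k$ levels. Each node $u$ has a terminal set $T_u$ and a weight $\omega_u\geq0$, its probability times its inflation factor. A solution consists of edge sets $F_u$. The union $F_{\le u}$ over $u$ and its ancestors must be a connected subgraph containing $r$ and $T_u$. The cost is $\sum_u\omega_uc(F_u)$. We call the top node $0$ and scale its weight to $1$; if it is zero, buying all edges is optimal. The case $k=1$ is STP, and $k=2$ contains SSTP with uniform inflation.

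For the recursion we need slightly more general graphs. Fix $tw\geq2$. A graph is *$q$-admissible* if it arises from a planar graph, or from a graph of treewidth at most $tw$, by identifying at most $q$ vertices to form $r$. Subdividing edges preserves this property.

**Lemma 1.** *There are constants $\gamma\ge2$ and $w$, depending only on $q$ and $tw$, such that the following can be computed in polynomial time for a $q$-admissible graph.*

*(a) For any $\Delta>0$, a partition $A_1,A_2,\dots$ of $V$ into sets of diameter at most $\Delta/2$, such that every ball of radius $\Delta/\gamma$ meets at most $\gamma$ sets.*

*(b) A rooted binary tree decomposition $\mathcal T$ and, for each bag, at most $w$ shortest paths that cover it. Each vertex $v$ and each edge $e$ has a node $t_v$ or $t_e$ of its own whose bag contains it.*

*Proof.* The graph excludes a fixed minor, so (a) is Corollary 3 of Filtser [12], which builds on [16]. For bounded treewidth, (b) follows from [5] with single-vertex paths.

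In the planar case, take a shortest-path forest rooted at the set $Q$ of identified vertices. Triangulate with auxiliary edges and extend the forest to a spanning tree. The faces, joined across non-tree edges, form a tree. Give each face the vertices on the tree paths from its three corners to a fixed vertex. This is a tree decomposition [11]. Each such path is covered by at most $2q$ forest paths leading to $Q$, and these are shortest paths after the identification. Finally put $r$ into every bag in place of $Q$. Copying bags makes the tree binary and provides the nodes $t_v,t_e$. ∎

A *region* is a connected set $R$ of nodes of $\mathcal T$ with at most two edges leaving it downwards. The at most three edges leaving $R$ are its *boundary edges*. A *boundary vertex* of $R$ lies in both bags of a boundary edge. We often use the following separation property.

**(S)** A connected subgraph with a vertex in a bag of $R$ and a vertex in a bag outside $R$ contains a boundary vertex of $R$.

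To *cut at scale $\Delta$*, take the partition of Lemma 1(a) and draw $\theta$ uniformly from $[0,\Delta/(2\gamma)]$. Put $v$ into class $b$ for the least $b$ with $d(v,A_b)\le\theta$. Define the 1-Lipschitz function $\psi(v)=\min_b|d(v,A_b)-\theta|$.

**Lemma 2.** *The classes have diameter at most $\Delta$, and a ball of radius $\Delta/(2\gamma)$ meets at most $\gamma$ of them. If $\psi(v)>\rho$, then $B(v,\rho)$ lies in one class. Moreover, $\Pr[\psi(v)\le\rho]\le4\gamma^2\rho/\Delta$.*

*Proof.* The diameter is at most $\Delta/2+2\theta$. If $\psi(v)>\rho$, all vertices of $B(v,\rho)$ satisfy the same inequalities $d(\cdot,A_b)\le\theta$. For $\rho\le\Delta/(2\gamma)$, only the at most $\gamma$ sets that meet $B(v,\Delta/\gamma)$ matter. Each causes $\psi(v)\le\rho$ with probability at most $4\gamma\rho/\Delta$. For larger $\rho$ the bound exceeds one. ∎

## 3 Approximating SSTP

Like the algorithm of Dreyfus and Wagner, ours combines solutions for subsets of the terminals. It uses only polynomially many subsets, and it joins subsolutions at a constant number of paths.

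Fix $0<\varepsilon\le1$. Let $\Lambda\geq1/\varepsilon$ be an integer that is sufficiently large in terms of $\varepsilon,\gamma,w$, and put $M=\Lambda^9$. From now on, $\mathcal O(\cdot)$ hides only $\gamma$ and $w$. Let $V_0$ be the original vertex set and $n=|V_0|$.

**Scales.** We try every edge as the most expensive first-stage edge of an optimal solution, and scale the costs so that it has length $\lambda=n\Lambda^5/\varepsilon$. Let $L=\mathcal O(\log n)$ be the least integer with $\Lambda^L\ge10n\lambda$. Put
$$\Delta_i=\Lambda^{L+6-i},\qquad s_i=\Delta_{i+6}=\Lambda^{L-i}.$$

We subdivide each edge $e$ with $c(e)\le2\Delta_0$ into $\lceil4c(e)\rceil$ equal parts. From a longer edge we cut $4\Delta_0$ parts of length $1/4$ at each end. The graph remains of polynomial size, and we apply Lemma 1 to it.

A solution in the subdivided graph can be converted back without loss. For each original edge, choose the part on which the least weighted cost per unit length is spent. Buy the whole edge whenever that part is bought. Original vertices that were connected to $r$ remain connected, and each bought edge has such a vertex as an end.

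**The terminal subsets.** Choose $\alpha=\mathcal O(\log n)$ with $3^L(2/3)^\alpha\le1/(4n)$. For each $0\le i<L$, draw independent cuts $\mathcal P_{i,1},\dots,\mathcal P_{i,\alpha}$ at scale $\Delta_{i+1}$. Only the position of $\theta$ among the numbers $d(v,A_b)$ has to be sampled.

An *address* is a sequence $(a_0,\dots,a_{i-1})$ of positive integers with $0\le i\le L$ and sum at most $\alpha$. There are at most $2^\alpha$ addresses. The family $\mathcal S$ consists of $\emptyset$ and all sets
$$\{v\in V_0\cap C\cap Z:\ t_v\in R\}$$
of the following form.

- $R$ is a region.
- $Z$ is $V$, or a union of at most $M$ balls of equal radius.
- For some address, $C$ is an intersection of one class from each of $\mathcal P_{0,a_0},\dots,\mathcal P_{i-1,a_{i-1}}$. The last class may be replaced by the union of all classes from some index on. The empty address gives $C=V$.

This family has polynomial size.

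**Plans.** A *strand* is a single vertex, an edge, a subpath of a covering path from Lemma 1(b), or one fixed shortest path between two vertices. There are polynomially many strands.

A *plan* is a rooted tree with at most three children per node. Each node $\nu$ has a set $S_\nu\in\mathcal S$ and a *frame* $\Phi_\nu$ of at most $M$ strands. At the root, $S_\nu=V_0$ and $r\in\Phi_\nu$. The *cell* of $\nu$ is $S_\nu$ minus the sets of its children. Thus the cells cover $V_0$.

An *item* is a strand together with a maximal connected set of nodes whose frames contain it. Two items *touch* if they share a node of the plan and a vertex of $G$. The plan is *connected* if its items form a connected graph under this relation.

For a set $S$ and a frame $\Phi$, define $g(S,\Phi)=\infty$ if $S\cap T_0\not\subseteq V(\Phi)$. Otherwise, contract $V(\Phi)\cup\{r\}$ into the root and restrict all terminal sets to $S$. Then $g(S,\Phi)$ is the sum of the optima of the instances given by the subtrees at the children of node $0$. The *cost* of a plan is the total length of its items plus the sum of $g(\text{cell of }\nu,\Phi_\nu)$ over all $\nu$.

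A connected plan yields a solution of at most its cost. Buy all its strands in the first stage, and in the later stages buy the union of the solutions for the cells. The converse is our main technical result, proved in Section 4.

**Lemma 3.** *For the correct guess, with probability at least $1/2$, there is a connected plan of cost at most $(1+3\varepsilon)\mathrm{OPT}$.*

**Finding a cheapest plan.** Suppose the values $g$ are given. A state $(S,\Phi,\pi)$ describes a subtree of a plan whose top node has set $S$ and frame $\Phi$. Here $\pi$ is the partition of $\Phi$ into the classes connected by touching within the subtree. Every other item of the subtree must be connected to $\Phi$. The value of the state is the least cost of such a subtree, not counting the strands of $\Phi$.

A state is obtained from at most three child states $(S_j,\Phi_j,\pi_j)$ such that every class of every $\pi_j$ meets $\Phi$. The partition $\pi$ is generated by the intersections within $\Phi$ and by the restrictions of the $\pi_j$ to $\Phi$. The step costs
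$$g\Big(S\setminus\bigcup_jS_j,\ \Phi\Big)+\sum_j\ \sum_{P\in\Phi_j\setminus\Phi}c(P).$$
At the root we require a single class and add the lengths of the strands in its frame. Some cheapest plan repeats no state along a downward path. Hence it suffices to iterate the recurrence as often as there are states, which takes polynomial time.

**Computing $g$.** We use induction on $k$, for all $q$ at once. For $k=1$, every value is $0$ or $\infty$.

For $k>1$, consider the graph before the identification. The identified vertices and the strands of $\Phi$ form at most $q+M$ connected sets. Contracting these preserves planarity and the treewidth bound. So $g$ is a sum of optima of $(k-1)$-stage instances in a $(q+M)$-admissible graph.

By induction and repetition, we can approximate all these values within $1+\varepsilon$ with high probability. The dynamic program then returns a solution of cost at most $(1+\varepsilon)(1+3\varepsilon)\mathrm{OPT}$ with constant probability. Rescaling $\varepsilon$ and repeating gives our main result.

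**Theorem 1.** *Fix $\varepsilon>0$, $k$ and $tw$. Consider $k$-stage SSTP with uniform inflation and an explicit scenario tree, in graphs that are planar or have treewidth at most $tw$. A randomized polynomial-time algorithm returns a feasible solution whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $1/2$.*

## 4 Constructing a Plan

This section proves Lemma 3. The construction depends on an optimal solution and is not carried out by the algorithm. If the optimal first stage has no edge, the plan with one node and frame $\{r\}$ suffices. So assume that it has one.

In the original graph, enlarge the first stage as follows. While a vertex outside it is within distance $\Delta_{L+1}=\Lambda^5$, add a shortest path to that vertex. This costs at most $n\Lambda^5=\varepsilon\lambda$. Delete edges that close cycles, so that every $F_{\le u}$ is a tree rooted at $r$. The resulting solution costs at most $(1+\varepsilon)\mathrm{OPT}$.

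Let $X$ be its first stage in the subdivided graph, and put $D(v)=d(v,X)$. We record four facts.

- We have $\lambda\le c(X)\le2n\lambda$, and hence $|V(X)|\le5c(X)\le s_0$.
- Every $v\in V_0$ with $D(v)\le\Delta_{L+1}$ lies in $X$.
- The edges of $X$ have length at most $1/4$.
- Both ends of any longer edge have $D\ge\Delta_0$.

A *site* is a pair $(v,t)$ with $v$ in the bag of $t$. It is *located* at $v$. The edge from $v$ to its parent $p$ in a tree $F_{\le u}$ has the site $(v,t_{vp})$. A vertex $v\in V_0$ has the *terminal site* $(v,t_v)$. The *home* $h(x)$ of $x\in V(X)$ is $t_e$ for its parent edge $e$ in $X$, and $h(r)=t_r$. Homes are distinct, and the site of $x$ is $(x,h(x))$.

### 4.1 Clumps

We first merge the dense parts of $X$. A *clump* $I$ is a subset of $V(X)$ with a centre $z_I\in I$, a radius $\rho(I)$ and a ball $N(I)=B(z_I,\rho(I))$. The level-$L$ clumps are the single vertices, with radius $s_L=1$.

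For $i=L-1,\dots,-6$, we repeat the following step while possible. Find an unmerged level-$(i+1)$ clump $I$ such that the unmerged level-$(i+1)$ clumps with centres in $B(z_I,s_i/4)$ have total radius at least $2s_i$. Merge these into a new clump with centre $z_I$ and radius $s_i$. The level-$i$ clumps are the new ones together with the unmerged ones.

At each level the clumps partition $V(X)$. By induction, $I\subseteq B(z_I,\rho(I)/3)$. So $N(I)$ contains the $X$-neighbours of $I$, and the balls of all clumps contained in $I$. A new clump has at most half the total radius of its parts. Therefore the radii at one level sum to at most $|V(X)|$, and
$$\sum_{\text{all clumps }I}\rho(I)\le2|V(X)|=\mathcal O(c(X)).\tag{1}$$

Call two level-$i$ clumps adjacent if an edge of $X$ joins them, and fix a rooted spanning tree of this graph. For $\ell\ge1$, we partition it into *$\ell$-groups*. Repeatedly take a lowest clump from which a remaining downward path has total radius at least $\ell$. Remove it together with its remaining descendants. Anything left at the end forms one more group.

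Every group but one has total radius at least $\ell$. Passing through a clump $J$ to the next one takes distance at most $2\rho(J)/3+1/4\le\rho(J)$. So if $I$ is the top clump of a group, then
$$\text{the vertices of the group lie in }B\big(z_I,\ell+\tfrac13\rho(I)\big),\text{ and its balls lie in }B\big(z_I,2\ell+\rho(I)\big).\tag{2}$$

### 4.2 Pieces

We build a tree of *pieces* with levels $0,\dots,L$. A piece $U$ has a vertex set $C_U$, called its *cluster*, and a region $R_U$. At each level the sets $C_U\times R_U$ partition $V\times\mathcal T$, so each site belongs to one piece. For $x\in V(X)$, we write $x\in U$ if the site of $x$ belongs to $U$.

Let $I$ be a clump whose ball meets $C_U$. It is

- *split* in $U$ if $h(z_I)\in R_U$ and $N(I)\not\subseteq C_U$;
- *walled* in $U$ if $N(I)$ contains a boundary vertex of $R_U$;
- *inner* in $U$ if $h(z_I)\in R_U$ and it is neither split nor walled.

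By (S), one of these holds whenever a site of $U$ is located in $N(I)$. If $I$ is inner, all sites located in $N(I)$ belong to $U$.

A piece also has *walls* and *portals*. At level $i$ we maintain three invariants.

**(P1)** If $i\geq1$, then $C_U$ has diameter at most $\Delta_i$. The level-$i$ clumps with centre in $U$ have total radius at most $\Lambda^2\Delta_i$.

**(P2)** Each boundary edge has at most $w$ walls, which are shortest paths. They cover the vertices that lie in both bags of the edge and within $\Delta_i$ of $C_U$. These vertices form the *rim* of $U$.

**(P3)** Portals are vertices of $X$ with home in $R_U$ that lie within $2\Delta_{i+1}$ of $C_U$. The centre of every split level-$i$ clump is a portal.

Portals are of three types, called *net*, *cut* and *link* portals. A vertex may have several types. The level-0 piece has cluster $V$, region $\mathcal T$, and the net portal $r$. A group is *inner* if all its clumps are. By (P1), there are at most $\Lambda^2\Delta_i/\ell+1$ inner $\ell$-groups.

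A piece $U$ of level $i<L$ is processed in four steps.

**Step 1: net portals.** For each inner $s_i$-group in turn, make the centre of its top clump a net portal, unless some portal is already within distance $s_i$.

**Step 2: cutting.** Put $\Delta=\Delta_{i+1}$. A clump $I$ is *hit* by a cut at this scale if $\psi(z_I)\le\rho(I)$. The cut is *good* for $U$ if the following hold.

- **(G1)** At most $\Lambda^4$ level-$i$ clumps with centre in $U$ are hit.
- **(G2)** Every existing cut portal $p$ of $U$ has $\psi(p)>2s_i$.
- **(G3)** For every power of two $\ell$ with $1\le\ell\le s_i$, every inner $\ell$-group and every $b$, the number $\theta$ differs by more than $\ell^2/\Delta$ from both the minimum and the maximum of $d(\cdot,A_b)$ on the vertices of the group.

Extend $\mathcal P_{i,1},\mathcal P_{i,2},\dots$ to an infinite independent sequence, and use its first good cut. Call its index $a(U)$ and its function $\psi_U$. The centres counted in (G1) become cut portals. The nonempty intersections of the classes with $C_U$ are the *subclusters* of $U$.

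Let $\Pi(U)$ consist of the rim and all portals that $U$ now has. For a level-$L$ piece it consists of the rim and the portals it is created with.

**Lemma 4.** *Let $U$ be a piece of level $i<L$.*

*(a) Every $x\in U$ has $d(x,\Pi(U))\le5s_i$.*

*(b) The net and cut portals of $U$ each come from at most eight levels. A random cut is good with probability at least $1/2$.*

*(c) Let $v$ lie in the ball of no level-$i$ clump, and let a nearest vertex $x$ of $X$ belong to $U$. If $\psi_U(v)\le D(v)\le\Delta_{i+1}$, then $d(v,\Pi(U))=\mathcal O(\sqrt{D(v)\Delta_{i+1}})$.*

*Proof.* Suppose that a group contains a vertex of $U$ and is not inner. Walk within the group from the clump of that vertex to the first clump that is not inner. Its ball contains the location of a site of $U$, so it is split or walled. Hence its ball meets $\Pi(U)$. Together with (2) and Step 1, this proves (a).

(b) Two portals of the same type, net or cut, that were created at levels $j<j'$ are more than $s_{j'}$ apart. This follows from Step 1 or from (G2). For $i\ge1$, the portals of $U$ are at most $2\Delta_i$ apart, so $j'\ge i-6$. This leaves seven levels besides the oldest one.

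By Lemma 2 and (P1), the expected number of clumps counted in (G1) is $\mathcal O(\Lambda^3)$. So (G1) fails with probability $\mathcal O(1/\Lambda)$. Condition (G2) fails with probability $\mathcal O(\Lambda^4s_i/\Delta)=\mathcal O(1/\Lambda)$.

In (G3), each group has diameter $\mathcal O(s_i)$, so at most $\gamma$ indices $b$ matter for it. The failure probability is therefore
$$\sum_\ell\mathcal O\Big(\frac{\Lambda^3\Delta}{\ell}\cdot\frac{\ell^2}{\Delta^2}\Big)=\mathcal O\Big(\frac{\Lambda^3s_i}{\Delta}\Big)=\mathcal O(\Lambda^{-2}).$$

(c) Write $D=D(v)$. We have $D>1$, since $v$ lies in no clump ball. Let $\ell$ be the least power of two with $\ell\geq\sqrt{2D\Delta}$; then $\ell\ge D$. If $\ell>s_i$, use (a).

Otherwise consider the $\ell$-group of $x$, with top clump $I$. By (2), $\rho(I)<d(v,z_I)\le2\ell+\rho(I)/3$. Thus $\rho(I)<3\ell$, and all balls of the group lie within $\mathcal O(\ell)$ of $v$. If the group is not inner, one of them meets $\Pi(U)$.

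If the group is inner, note that $|d(x,A_b)-\theta|\le2D\le\ell^2/\Delta$ for some $b$. By (G3), $\theta$ lies between the minimum and the maximum of $d(\cdot,A_b)$ on the group. The intervals $d(z_J,A_b)\pm\rho(J)$ of adjacent clumps $J$ overlap, so one of them contains $\theta$. That clump is hit, and its centre is a portal. ∎

Goodness depends only on $X$ and on the earlier levels. Hence, conditioned on those levels,
$$\Pr[\psi_U(v)\le\rho]=\mathcal O(\rho/\Delta_{i+1}),\qquad \mathbb E\big[(3/2)^{a(U)}\big]\le3.\tag{3}$$

Before the next step we define anchors. Let $I$ be a level-$(i+1)$ clump with $h(z_I)\in R_U$ whose ball meets a subcluster without lying in it. Let $I'\supseteq I$ be its level-$i$ clump.

- If $h(z_{I'})\in R_U$, then $I'$ is split in $U$, or it is hit and $z_{I'}\in U$. So $z_{I'}$ is a portal of $U$. We call it the *anchor* of $I'$ in $U$.
- Otherwise $I'$ is walled by (S). Its *anchor* is a fixed wall of $U$ that contains a boundary vertex in $N(I')$.

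**Step 3: walls.** Treat each subcluster $C$ separately. Let $P_C$ consist of the link portals of $U$ within $2\Delta_{i+2}$ of $C$, and of the centres of all clumps $I$ as above that have $I\ne I'$ and whose ball meets $C$.

Give $h(x)$ weight $\Lambda^{-6}$ for each $x\in P_C$. For each level-$(i+1)$ clump $I$ with $z_I\in C$ and $h(z_I)\in R_U$, add $\rho(I)/(\Lambda^2\Delta_{i+1})$ to the weight of $h(z_I)$. No node has weight above $1$. Let $W$ be the total weight. If $W\le1$, we leave $R_U$ whole.

If $W>1$, we divide $R_U$ into $\mathcal O(W)$ regions of weight at most $1$. Going upwards, mark a node whenever its subtree, without the subtrees of earlier marks, has weight above $1$. Also mark the upper ends of the downward boundary edges, and close the marks under lowest common ancestors. The regions are the single marked nodes and the components of the rest.

For each new boundary edge, take the covering paths of one of its bags. From each path, keep the subpath between its first and last vertex within $\Delta_{i+1}$ of $C$, if there are such vertices. These are the new walls. Each has length at most $3\Delta_{i+1}$.

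Since $W>0$, some portal or wall of $U$ lies within $\mathcal O(\Delta_{i+1})$ of $C$. It is given by Lemma 4(a), by a link portal, or by an anchor. Call it the *hub*. Join each new wall, and each wall of $U$ within $\Delta_{i+1}$ of $C$, to the hub by a shortest path, called a *spoke*. The new walls and spokes have total length $\mathcal O(W\Delta_{i+1})$.

The children of $U$ are the pairs $(C,R')$, where $R'$ ranges over the regions obtained for $C$. A child receives the old or new walls of its boundary edges. Its portals are those portals of $U$ and members of $P_C$ that have their home in $R'$ and lie within $2\Delta_{i+2}$ of $C$. Types are inherited, and the members of $P_C$ are link portals. Invariants (P1)–(P3) hold for the child.

**Step 4: links.** Let $I$ be a level-$(i+1)$ clump that is split in a child. We give that child up to two shortest paths, called *links*.

- If $I\ne I'$, join $z_I$ to the anchor of $I'$ in $U$. This link has length at most $2s_i$.
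- If $I$ is also walled in the child, join $z_I$ to a wall of the child that contains a boundary vertex in $N(I)$. This link has length at most $\rho(I)$.

A piece has at most $\Lambda^6$ link portals. Each level creates at most $\Lambda^8+1$ net portals and $\Lambda^4$ cut portals in it. The argument for the first statement of Lemma 4(b) also applies at level $L$. So every piece has $\mathcal O(\Lambda^8)$ portals and links.

### 4.3 Zones and the Plan

Let $U$ have level $i<L$. A vertex of $X$ is *seen* by $U$ if it is within $5s_i$ of $\Pi(U)$ and, for $i\geq1$, is seen by the parent of $U$. By Lemma 4(a), every $x\in U$ is seen.

Let $Y(U)$ be a maximal set of seen vertices at pairwise distance more than $12s_i$. The rim has diameter at most $3\Delta_i$ and lies on at most $3w$ shortest paths. Hence $\Pi(U)$ is covered by $\mathcal O(\Lambda^8)$ balls of radius $s_i$, and $|Y(U)|\le M$.

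Independently of the cuts, draw $\tau_i\in[2\Delta_{i+3},\Delta_{i+2}]$ with $\ln\tau_i$ uniform. The *zone* of $U$ is
$$Z(U)=\{v:\ d(v,Y(U))\le\tau_i\}.$$
Since $\tau_{i+1}+12s_i\le\tau_i$, the zone of a child lies in the zone of its parent. Every $v\in Z(U)$ satisfies
$$D(v)\le\Delta_{i+2},\qquad d(v,\Pi(U))\le2\Delta_{i+2}.\tag{4}$$

A site belongs to pieces $U_0,\dots,U_L$, one at each level. It *lands* in the first $U_i$ whose zone does not contain its location, or else in $U_L$. It *reaches* all pieces up to and including that one.

**Lemma 5.** *Consider a site located at $v$.*

*(a) If it reaches $U_{i+1}$, then $d(v,\Pi(U_{i+1}))\le d(v,\Pi(U_i))$.*

*(b) Let $v\in N(I)$ for a level-$m$ clump $I$, where $m\ge0$. If $m=L$, the site lands in $U_L$. If $m<L$, it reaches $U_{m+1}$, and $d(v,\Pi(U_m))\le6s_m$.*

*Proof.* (a) Let $y\in\Pi(U_i)$ be nearest to $v$. By (4), $d(v,y)\le2\Delta_{i+2}$. If $y$ is a portal with home in $R_{U_{i+1}}$, it is inherited. Otherwise $y$ lies in a bag outside that region. By (S), a shortest path from $v$ to $y$ then meets the rim of $U_{i+1}$.

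(b) For $j\le\min(m,L-1)$, let $J\supseteq I$ be the level-$j$ clump. If $J$ is inner in $U_j$, then $z_I\in U_j$. Otherwise $N(J)$ meets $\Pi(U_j)$. In both cases $d(z_I,\Pi(U_j))\le5s_j$. So all these pieces see $z_I$, and $d(v,Y(U_j))\le13s_j\le\tau_j$. ∎

We now define the plan. Let $S(U)$ be the set of vertices in $V_0$ whose terminal site reaches $U$. Below level $L$, put $S'(U)=S(U)\cap Z(U)$. The *core* of $U$ consists of its portals and walls. There are three kinds of nodes.

- **Piece nodes.** The node of $U$ has the set $S(U)$. Its frame contains the core and links of $U$ and the core of its parent. At level $L$, it also contains the edges of $X$ whose site belongs to $U$; by (P1), there are at most $\Lambda^8$. Below level $L$, its only child is the first subcluster node of $U$.
- **Subcluster nodes.** Let $C_1,\dots,C_m$ be the subclusters in the order of their classes. The $j$-th node has the set $S'(U)\cap(C_j\cup\dots\cup C_m)$, and its frame is the core of $U$. Its children are the next subcluster node, if any, and the node of the top region for $C_j$.
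- **Region nodes.** The node of a region $R'$ for $C$ has the set of all $v\in S'(U)\cap C$ with $t_v$ in or below $R'$. Its frame contains the core of $U$, the walls of $(C,R')$ and their spokes. Its children are the piece node of $(C,R')$ and the nodes of the at most two regions directly below $R'$.

All frames have size $\mathcal O(\Lambda^8)\le M$. Each constructed path occurs in a connected set of nodes, so it is paid for at most once. Only piece nodes have nonempty cells. The cell of $U$ consists of the vertices whose terminal site lands in $U$.

Since zones are nested, each set $S_\nu$ is described by a cluster or a union of subclusters, a region, and at most one zone. It lies in $\mathcal S$ provided that $\sum_{i<L}a(U_i)\le\alpha$ for every terminal site. By (3), Markov's inequality and a union bound, this fails with probability at most
$$n\,3^L(2/3)^\alpha\le1/4.\tag{5}$$

### 4.4 Connectivity

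**Lemma 6.** *The plan is connected.*

*Proof.* Let $I$ be a level-$i$ clump. Its *level-$i$ contacts* are the following items, taken over all level-$i$ pieces $U$:

- the portal $z_I$, if $I$ is split in $U$;
- the walls of $U$ that contain a boundary vertex in $N(I)$, if $I$ is walled in $U$.

We claim that these contacts are connected to each other. At level $0$ there are none. For the induction step, let $I$ have level $i+1$, and let $I'\supseteq I$ be its level-$i$ clump.

First consider the contacts in the children $(C,\cdot)$ of one level-$i$ piece $U$, for one subcluster $C$. If $R_U$ was divided, the walls among them are joined to the hub. If not, they are level-$i$ contacts of $I'$. In both cases they are connected.

The portal $z_I$ can be a contact only in the child whose region contains $h(z_I)$. If there is also a wall contact in some child $(C,\cdot)$, then by (S) the clump $I$ is walled in the child containing $h(z_I)$. A link then joins $z_I$ to a wall contact. So all contacts arising from one pair $(U,C)$ are connected.

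*Case 1: $I$ is inner in some level-$i$ piece $U$.* Then $N(I)$ appears only in bags of $R_U$, so all contacts arise in children of $U$. If $N(I)$ lies in one subcluster, we are done. Otherwise $I$ is split in one child for each subcluster that meets $N(I)$. In that child, $z_I$ is the anchor of $I'$ in $U$ or is linked to it.

*Case 2: $I$ is inner in no level-$i$ piece.* Consider a pair $(U,C)$ that gives contacts. If $N(I)$ contains a boundary vertex of $R_U$, take a boundary edge whose bags contain it and a wall of that edge through it. This wall is inherited by a child $(C,\cdot)$. It is a contact of both $I$ and $I'$.

Otherwise, (S) gives $h(z_I)\in R_U$, and hence $N(I)\not\subseteq C_U$. Then $I$ is split in a child $(C,\cdot)$, where $z_I$ is the anchor of $I'$ or is linked to it. This anchor is a level-$i$ contact of $I'$. Thus every pair $(U,C)$ is connected to the level-$i$ contacts of $I'$, and the claim follows.

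For $x\in V(X)$, let $e_x$ be its parent edge, as an item in the level-$L$ piece of $x$. Let $e_r$ be the portal $r$. If $x$ and its parent $p$ belong to the same level-$L$ piece, then $e_x$ and $e_p$ touch.

Suppose they belong to different pieces, and let $U$ be either of them. Note that $x\in N(\{p\})$, and that $p$ lies in the bags of both $h(x)$ and $h(p)$. If $R_U$ misses one of these two nodes, then $p$ lies on the rim of $U$. Otherwise $C_U$ misses one of $x$ and $p$, so $\{p\}$ is split in $U$. Hence both $e_x$ and $e_p$ touch level-$L$ contacts of $\{p\}$. By the claim, all items $e_x$ are connected.

A net or cut portal $x$ is created in a piece containing $x$. It is inherited down to level $L$, where it touches $e_x$. Every new link portal and every new wall is joined to the core of the parent piece. Induction on the level now covers all remaining items. ∎

### 4.5 The Cost of the First Stage

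Each edge of $X$ is paid for once, and portals cost nothing.

**Lemma 7.** *The expected total length of all links, walls and spokes is $\mathcal O(c(X)/\Lambda^2)$.*

*Proof.* Fix a level-$i$ clump $I$. For $j\le i$, let $n_j$ count the level-$j$ pieces whose region contains $h(z_I)$ and whose cluster meets $N(I)$. Their clusters partition $N(I)$, and $n_0=1$.

Each such piece has at most $\gamma$ such children, and it has more than one only if $I$ is hit. By (3),
$$\mathbb E[n_i]\le\prod_{j=1}^{i}\big(1+\mathcal O(\rho(I)/\Delta_j)\big)=1+\mathcal O(\rho(I)/\Delta_i).$$
The clump is split in at most $2(n_i-1)$ level-$i$ pieces. The expectation of this number is $\mathcal O(\rho(I)/\Delta_i)$.

Links from $z_I$ to anchors occur at only one level $i$. Their expected length is
$$\mathcal O(s_{i-1}\rho(I)/\Delta_i)=\mathcal O(\rho(I)\Lambda^{-5}).\tag{6}$$
Links from $z_I$ to walls occur only at levels with $s_i\ge\rho(I)$. Their expected lengths form a geometric series with sum $\mathcal O(\rho(I)\Lambda^{-6})$. By (1), the links satisfy the bound.

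Now consider Step 3 for a subcluster $C$ of a level-$i$ piece with $W>1$. It costs $\mathcal O(W\Delta_{i+1})$.

If at least half of $W$ comes from $P_C$, charge $\mathcal O(s_{i+1})$ to each member of $P_C$. A link portal created at level $j$ is passed on to at most $\gamma$ subclusters at a time, and to one child for each. So it collects at most $\sum_{t\ge0}\gamma^t\,\mathcal O(s_{j+t})=\mathcal O(s_j)$. This is within the amount allowed for its link in (6).

Otherwise, the level-$(i+1)$ clumps counted in $W$ have total radius more than $\Lambda^2\Delta_{i+1}/2$. Their centres are at most $\Delta_{i+1}\le s_{i-6}/4$ apart. By the merging rule, those that are still clumps at level $i-6$ have total radius less than $2s_{i-6}=2\Lambda\Delta_{i+1}$. So the others carry at least half of the radius, and we charge $\mathcal O(\rho(I)/\Lambda^2)$ to each of them. A clump is charged in this way at no more than seven levels, once per level. Now apply (1). ∎

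### 4.6 The Cost of the Later Stages

Consider a site located at $v$ with $D=D(v)>1$, and its pieces $U_0,\dots,U_L$. Let $m$ be the largest level $m\ge0$ at which $v$ lies in the ball of a clump, or $m=-1$ if there is none. Let $\mathcal J$ be the set of levels $0\le j<L$ with $D\le\Delta_{j+2}$. Define
$$\eta_j=\begin{cases}s_m&j\le m,\\ \sqrt{D\Delta_{j+1}}&j>m,\end{cases}\qquad \kappa=D+\sum_{j\in\mathcal J}\eta_j\,\mathbf 1[\psi_{U_j}(v)\le D].$$
The quantity $\kappa$ depends on the cuts, but not on the radii $\tau_i$. Summing geometric series gives
$$\sum_{j\in\mathcal J}\frac{D}{\Delta_{j+1}}=\mathcal O(\Lambda^{-1}),\qquad\sum_{j\in\mathcal J}\frac{\eta_j}{\Delta_{j+1}}=\mathcal O(\Lambda^{-1/2}).\tag{7}$$
By (3) and (7), $\mathbb E[\kappa]=\mathcal O(D)$.

**Lemma 8.** *If the site lands in $U_i$ with $i<L$, then $d(v,\Pi(U_i))=\mathcal O(\kappa)$.*

*Proof.* Let $x$ be a nearest vertex of $X$. If $x\in U_i$, then $x$ is seen. Since $v\notin Z(U_i)$, we have $D+12s_i>\tau_i$, and so $s_i\le D$. Lemma 4(a) gives the bound.

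Otherwise let $j<i$ be the last level with $x\in U_j$. By (4), $j\in\mathcal J$. If $x$ lies in the cluster of $U_{j+1}$, its home lies outside the region of $U_{j+1}$. By (S), the rim of $U_{j+1}$ is then within $D$ of $v$.

If $x$ does not lie in that cluster, the cut separates $v$ from $x$, so $\psi_{U_j}(v)\le D$. For $j\le m$, Lemma 5(b) gives $m<i$ and $d(v,\Pi(U_m))\le6\eta_j$. For $j>m$, Lemma 4(c) gives $d(v,\Pi(U_j))=\mathcal O(\eta_j)$.

In each case, Lemma 5(a) carries the bound down to $U_i$. ∎

**Lemma 9.** *Let $H=\sum_{u\ne0}\omega_uc(F_u)$. The values $g$ of all cells sum to at most $H+\Theta$, for a random variable $\Theta\ge0$ with $\mathbb E[\Theta]=\mathcal O(H/\ln\Lambda)$.*

*Proof.* Consider a level-$L$ piece $U$. By (4), each vertex $v$ of its cell has $D(v)\le\Delta_{L+1}$, so it lies in $X$. Either $v\in U$ and $e_v$ is in the frame, or $h(v)\notin R_U$ and $v$ is on the rim. Thus $g=0$ for this cell. By Lemma 5(b), all sites within distance $1$ of $X$ land at level $L$. In particular, no other cell meets $T_0$.

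Now let $U$ have level less than $L$. For $u\ne0$, buy at $u$ all edges of $F_u$ whose site lands in $U$. Let $e$ be such an edge, from $v$ to its parent $p$. Its *predecessor* is the site of the parent edge of $p$ in $F_{\le u}$, or the site of $r$ if $p=r$. If the predecessor lands elsewhere, also buy at $u$ a shortest path from $p$ to $\Pi(U)$. We call its length the *toll* of $e$. All bought edges are then connected to the frame when they are bought.

A terminal $v\in T_u$ in the cell has a parent edge in $F_{\le u}$. The site of this edge has the same location as the terminal site. If it does not land in $U$, the two sites were separated by regions, and $v$ is on the rim of $U$ by (S). So we have a feasible solution for the cell.

Let $\Theta$ be the weighted sum of all tolls. It remains to bound the expected toll of one edge $e=vp$ of length $\ell$.

If $\ell>1/4$, both $e$ and its predecessor land at level $0$. If $D=D(v)\le1$, then $e$ lands at level $L$. In these cases there is no toll. In all other cases the toll is at most $\ell+\mathcal O(\kappa)=\mathcal O(\kappa)$ by Lemma 8. The two sites can first part, at a piece $U_j$, in three ways.

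*(i) Exactly one of $v$ and $p$ lies in $Z(U_j)$.* Condition on the cuts, which fixes $\kappa$ and the sets $Y(U_j)$. The distances of $v$ and $p$ from $Y(U_j)$ are at least $D/2$ and differ by at most $\ell$. The radius $\tau_j$ separates them with probability at most
$$\frac{\ell}{\max(D/2,\,2\Delta_{j+3})\,\ln(\Lambda/2)},$$
and with probability zero if $\Delta_{j+2}<D/2$. The sum over $j$ is $\mathcal O(\ell/(D\ln\Lambda))$. Since $\mathbb E[\kappa]=\mathcal O(D)$, this case contributes $\mathcal O(\ell/\ln\Lambda)$.

*(ii) Both lie in the zone, but in different subclusters.* Then $j\in\mathcal J$ and $\psi_{U_j}(v)\le\ell$. We expand $\kappa$ and apply (3) to one level at a time. This gives
$$\mathbb E\Big[\kappa\sum_{j\in\mathcal J}\mathbf 1[\psi_{U_j}(v)\le\ell]\Big]=\mathcal O(\ell)\Big(\sum_{j\in\mathcal J}\frac{D+\eta_j}{\Delta_{j+1}}+\sum_{j,j'\in\mathcal J}\frac{\eta_j}{\Delta_{j+1}}\cdot\frac{D}{\Delta_{j'+1}}\Big).$$
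By (7), this is $\mathcal O(\ell\Lambda^{-1/2})$.

*(iii) They enter the same subcluster, but different regions.* The vertex $p$ lies in the bags of both sites. So it is on the rim of every later piece of $e$, and the toll is zero. ∎

By Lemmas 7 and 9, the plan costs at most $c(X)+H$ plus a nonnegative excess. The expected excess is $\mathcal O(1/\ln\Lambda)\,(c(X)+H)$. For sufficiently large $\Lambda$, Markov's inequality bounds the excess by $\varepsilon(c(X)+H)$ with probability at least $3/4$.

We have $c(X)+H\le(1+\varepsilon)\mathrm{OPT}$. Together with (5) and Lemma 6, this proves Lemma 3. ∎

## 5 Extensions and Limits

### 5.1 Prize-Collecting SSTP

In the prize-collecting variant, each scenario node $u$ has penalties $\pi_u(v)\ge0$ on the vertices. It pays $\omega_u\pi_u(v)$ if $v$ is not in $F_{\le u}$. This objective differs from the one in [17] by an additive constant, and our guarantee refers to the form with penalties.

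Redefine $g(S,\Phi)$ as $\sum_{v\in S\setminus V(\Phi)}\pi_0(v)$ plus the optima of the later stages, with penalties restricted to $S$. Every vertex lies in some cell, so a plan still yields a solution of at most its cost.

In Section 4, let $T_u$ be the set of original vertices that the optimal solution has connected at $u$. The cells of the constructed plan partition $V_0$, and their solutions connect $T_u$. Hence the total penalty does not increase.

**Theorem 2.** *Under the assumptions of Theorem 1, the prize-collecting variant with penalties has a randomized PTAS.*

If the root may be chosen freely, as in [17, Section 5.3], we try every vertex. The first stage must still be connected.

### 5.2 Hardness in Series-Parallel Graphs

**Theorem 3.** *In series-parallel graphs, two-stage SSTP is NP-hard even with uniform inflation and at most three terminals per scenario. Without uniform inflation, it has no polynomial-time constant-factor approximation in these graphs unless P = NP.*

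*Proof.* Take a vertex cover instance with $m\geq1$ edges, and put $\delta=1/(10m)$. For each vertex $i$, create a path $r,x_i,y_i,z$ with edge costs $2,2,3$. All paths share $r$ and $z$.

Each edge $ij$ gives a scenario $\{y_i,y_j,z\}$ of weight $\delta$. Each vertex $i$ gives a scenario $\{x_i\}$ of weight $1-\delta(\deg(i)+\frac12)/2$. We use the total weight as the common inflation factor, and the normalized weights as probabilities.

Suppose the first stage contains some $y_i$. Replace it by the edges $rx_j$ for all $x_j$ that it contains. This saves at least $2$ and does not affect the vertex scenarios. The edge scenarios cost at most $10\delta m=1$ in total afterwards. So an optimal first stage is $\{rx_i:i\in I\}$ for some set $I$.

The scenario of $ij$ then pays $10$, $8$ or $7$ if $I$ contains zero, one or two of its ends. The total cost is therefore a constant plus
$$\delta\big(|I|/2+\text{number of edges not covered by }I\big).$$
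The minimum of this term is $\delta/2$ times the size of a minimum vertex cover.

For the second statement, take a set cover instance and create a path $r,x_i,z$ for each set. In the first stage, $rx_i$ costs $1$. Each element is a scenario with terminal $z$, in which $x_iz$ is free if set $i$ contains the element. All other costs are prohibitively large. The optimum is the size of a minimum set cover, which has no constant-factor approximation unless P = NP [19]. ∎

## 6 Conclusion and Outlook

Treewidth alone does not make SSTP exactly solvable in polynomial time, even under uniform inflation, unless P = NP. Under uniform inflation, however, bounded treewidth or planarity gives a randomized PTAS for any number of explicitly listed scenarios and any fixed number of stages.

Our exponents are very large, and the scheme is not fixed-parameter tractable in the treewidth or in $1/\varepsilon$. We do not know whether such a running time is possible.

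Two further cases lie outside our proof. General minor-free graphs need not have the decomposition of Lemma 1(b). If the first stage may be disconnected, a scenario can no longer repair a cut by walking to the nearest first-stage vertex.
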